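# Exact Nearest Neighbor Search over Generalized Weighted Space in Polynomial Space and $n^{\varepsilon}$ Time for $O(\log n)$-Bit Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nearest Neighbor Search (NNS) over generalized weighted space, each query brings its own vector of real, possibly negative, weights. The known hashing schemes for this problem are approximate, and the known exact indexes with fast queries have size $n^{O(d)}$. Even for quantized data the answers cannot simply be tabulated, because the weights are not quantized.

We consider $n$ objects in $\{0,\dots,U-1\}^d$. If $d\log U=O(\log n)$, then for every fixed $\varepsilon>0$ a randomized polynomial-time construction gives an index that answers all queries exactly in $O(n^{\varepsilon})$ arithmetic operations, for arbitrary real weights. A second, deterministic index has size $(dU)^{O(d)}$ and answers rational queries in time polynomial in $d$, $\log U$ and the query length. Conversely, if both $d$ and $d\log U/\log n$ tend to infinity, the Strong Exponential Time Hypothesis excludes polynomial preprocessing with query time $n^{1-\delta}$.

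## 1. Introduction

We study exact NNS under the distance of Lei et al. (2019). A dataset $D$ of at most $n$ objects is preprocessed. A query then supplies a point $q\in\mathbb R^d$ and a weight vector $w\in\mathbb R^d$, and asks for

$$o^*\in\arg\min_{o\in D}d_w(o,q),\qquad d_w(o,q)=\sum_{i=1}^d w_i(o_i-q_i)^2. \tag{1}$$

The weights may have any sign, magnitude and precision. Euclidean NNS, furthest neighbor search, maximum inner product search and partial match are special cases. An index built without knowledge of $w$ is called *weight-oblivious*. Such an index lets a user reweight attributes at each query, and lets a nearest neighbor classifier be tuned without rebuilding it.

Lei et al. (2019) gave two weight-oblivious hashing schemes. They separate two distance thresholds, and their query exponent tends to $1$ as the thresholds approach each other. Hu & Li (2020) study approximate search for a set of weight vectors given in advance. Neither approach solves Problem (1) exactly.

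Exact methods come from computational geometry. Partition trees have query time $n^{1-1/O(d)}$ (Matoušek, 1992). Point location gives fast queries with space $n^{O(d)}$ (Clarkson, 1988; Meiser, 1993; Ezra et al., 2020). For integer data there are also shallow linear decision trees (Kane et al., 2019; Guyard et al., 2026), but small depth does not give polynomial size. In dimension $c\log n$, partial match has query time $n^{1-1/\tilde O(c)}$ in near-linear space (Chan, 2019; Andoni et al., 2025; Gajulapalli et al., 2026), and exact Hamming NNS has a subquadratic batch algorithm (Alman & Williams, 2015).

Suppose the objects are short codes. Write $[U]=\{0,\dots,U-1\}$ with $U\ge2$, let $D\subseteq[U]^d$, and assume

$$d\log U\le\kappa\log n. \tag{2}$$

For one fixed $w$ and queries on the grid, a table with $n^{\kappa}$ entries solves the problem. Query-time weights defeat this table. Already on $\{0,1\}^d$ they induce $2^{\Omega(d^2)}$ different rankings (Muroga, 1965), and some rankings need weights of $\Omega(d\log d)$ bits (Håstad, 1994). We know of no published index of polynomial size with query time $n^{0.99}$ for Problem (1) on binary data in dimension $10\log n$.

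We show that polynomial size suffices for any positive query exponent.

- For fixed $\kappa$ and $\varepsilon$, the *Sumset-Container index* (SC-Index) is built in randomized polynomial time. With high probability it answers every query $(q,w)$ exactly in $O(n^\varepsilon)$ operations (Theorem 4).
- The *Flag-Walk index* (FW-Index) has size $(dU)^{O(d)}$. It answers rational queries exactly in time polynomial in $d$, $\log U$ and the query length (Theorem 5). Its size is polynomial in $n$ when $\kappa$ is fixed and $U\ge d^{\Omega(1)}$.
- If the dimension and $d\log U/\log n$ both tend to infinity, polynomial preprocessing cannot give query time $n^{1-\delta}$ under the Strong Exponential Time Hypothesis (SETH). This is a short consequence of a theorem of Saha et al. (2026). For data-independent hashing we also prove an unconditional space bound (Theorems 2 and 3).

Under SETH, these results give a zero–one law for the query exponent that polynomial preprocessing can achieve (Sect. 4.4).

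The main result is Theorem 4. Its starting point is that short codes have few distinct sums. We use sums of data objects as filters that discard most of the dataset and retain the exact optimum, with no gap assumption. Recursing on each surviving list would branch too much. A second counting argument on sums therefore places all surviving lists inside one precomputed subset, and the search continues there.

## 2. Preliminaries

Logarithms are in base 2. For real queries we count arithmetic operations and comparisons. For rational queries, bit complexity adds a factor polynomial in the lengths of a query and an object.

### 2.1. Sumsets

For a finite nonempty $Y\subset\mathbb Z^E$, let $jY=\{y_1+\dots+y_j:y_i\in Y\}$. For a fixed integer $m\ge1$, put

$$\varphi(Y)=|mY|^{1/m}.$$

Then $\varphi(Y)\ge1$, and $\varphi$ is monotone under inclusion. The next fact and its proof follow Gyarmati et al. (2010).

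**Fact 1.** $|(m+1)Y|\le\varphi(Y)\,|mY|$.

*Proof.* Order $Y$, and let $W\subseteq Y^{m+1}$ contain the lexicographically first representation of each element of $(m+1)Y$. Deleting an entry from such a tuple leaves the first representation of the remaining sum. Each of the $m+1$ resulting projections of $W$ thus has size at most $|mY|$. The Loomis–Whitney inequality gives $|W|^m\le|mY|^{m+1}$. □

Let $f$ be a linear function and let $x^*$ minimize it on $Y$. The *slack* of a point $v\in j\cdot\mathrm{conv}(Y)$ is

$$s(v)=f(v)-jf(x^*)\ge0.$$

The number $j$ will be clear from context. Slack is additive over sums.

### 2.2. Known Results

We take SETH in its form for bounded-error randomized algorithms. The next theorem is proved by a reduction from Boolean orthogonal vectors.

**Theorem 1** (Saha et al., 2026)**.** *Assume SETH, and let $\Delta(N)\to\infty$ be computable in time $N^{o(1)}$. Given two sets of $N$ vectors in $\mathbb Z^{\Delta(N)}$ with $O(\log N)$-bit entries, deciding whether they contain an orthogonal pair, one from each set, requires time $N^{2-o(1)}$.*

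**Fact 2** (Frank & Tardos, 1987)**.** *Given $f\in\mathbb Q^E$ and a positive integer $M$, one can compute in polynomial time $\bar f\in\mathbb Z^E$ with $\|\bar f\|_\infty\le2^{4E^3}M^{E(E+2)}$ such that $\mathrm{sign}\langle\bar f,b\rangle=\mathrm{sign}\langle f,b\rangle$ for all $b\in\mathbb Z^E$ with $\|b\|_1<M$.*

## 3. No Fast Index for Long Objects

We first adapt the inner product reduction of Lei et al. (2019) to an arbitrary grid.

**Lemma 1.** *If $d\ge2E\lceil\log V/\log U\rceil$, then minimizing a query linear function over a subset of $[V]^E$ reduces to Problem (1) on $[U]^d$ with $q=0$.*

*Proof.* Write each coordinate in base $U$. The objective becomes a linear function $\sum_i\alpha_iy_i$ of the digits. Store each digit as the pair $(y_i,U-1-y_i)$ and give it the weights $(\alpha_i,-\alpha_i)$. The pair contributes $2(U-1)\alpha_iy_i-\alpha_i(U-1)^2$. Unused coordinates are set to zero. □

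**Theorem 2.** *Assume SETH. Let $d=d(n)$ and $U=U(n)$ be computable in time $n^{o(1)}$, with $d\log U=n^{o(1)}$. Suppose that $d$ and $\kappa(n)=d\log U/\log n$ both tend to infinity. Then for no $\delta>0$ does Problem (1) on $[U]^d$ have polynomial preprocessing time and query time $O(n^{1-\delta})$. This holds even for $q=0$ and integer weights of $O(\log n)$ bits.*

*Proof.* Suppose such an index has preprocessing time $O(n^a)$, where $a\ge1$. Given $N$, let

$$n=\lceil N^{1/(2a)}\rceil,\qquad \Delta(N)=\max\{1,\lfloor\min(d,\kappa(n))^{1/3}\rfloor\}.$$

Consider an instance of Theorem 1 with entries of absolute value at most $N^c$, for an integer $c$. Map each vector $x$ of the first set to $(x_ix_j+N^{2c})_{i,j}\in[V]^{\Delta^2}$, where $V=2N^{2c}+1$. For each $y$, the quantity $\langle x,y\rangle^2$ is an affine function of this image. For large $N$,

$$2\Delta^2\lceil\log V/\log U\rceil\le2\Delta^2+O(ac)\,\Delta^2d/\kappa(n)\le d,$$

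so Lemma 1 applies.

Split the first set into groups of size at most $n$ and index each group. Query every group with every $y$ in the second set, and test whether the minimum of $\langle x,y\rangle^2$ is zero. If the index is randomized, use $O(\log N)$ independent copies. The total time is $N^{3/2+o(1)}+N^{2-\delta/(2a)+o(1)}$, contradicting Theorem 1. □

Next we bound the space needed by data-independent hashing, using the list-of-points model (Andoni et al., 2017). A scheme fixes subsets $A_1,A_2,\dots$ of the grid before seeing the data and stores the lists $D\cap A_i$. A query scans the lists in a set $I(q,w)$ that does not depend on $D$.

For objects drawn from a distribution $\mu$, list $i$ has cost $\omega_i=1+n\mu(A_i)$. The space is $S=\sum_i\omega_i$, and the query time is $T=\max_{q,w}\sum_{i\in I(q,w)}\omega_i$.

**Theorem 3.** *Fix an integer $a\ge1$, and let $n\to\infty$ through $a$-th powers. There is a distribution of instances on $\{0,1\}^d$, with $d\le(140a+o(1))\log n$, on which every list-of-points scheme with success probability at least $2/3$, space $n^{1+\rho}$ and query time $n^{1-\gamma}$ satisfies*

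$$\rho\ge(3a-1)\gamma-3-o(1).$$

*Proof.* Let $n=M^a$, $k=6a$ and $j=3a$, and choose a prime $p\in[n^2,2n^2]$. Let $\mu$ be uniform on pairs $(x,y)\in[M]^k\times[kM]$. Represent a pair by its $(k+1)(k+4)/2$ monomials of degrees 1 and 2, each less than $(kM)^2$. Lemma 1 then allows any quadratic objective in $(x,y)$, within the stated dimension.

Choose $x^*\in[M]^k$ and $\alpha\in[p]^k$ uniformly, and write $\langle\alpha,x^*\rangle=py^*+t$ with $t\in[p]$. The dataset consists of $(x^*,y^*)$ and $n-1$ samples from $\mu$. The query minimizes $(\langle\alpha,x\rangle-py-t)^2$. A sample has value zero with probability at most $1/p+M^{-k}$. Hence, for large $n$, the scheme must scan the planted pair with probability at least $1/2$.

Project each $A_i$ to its $x$-part, and enlarge the result if necessary to a set $A_i'$ of at least $n^5$ points. Since $M^k=n^6$, we can ensure $|A'_i|/M^k\le kM\omega_i/n$. Define

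$$H=\{x\in[M]^k:\langle\alpha,x\rangle\equiv t \pmod p\},\qquad Z_i=p\,|A'_i\cap H|/|A'_i|.$$

In what follows, expectations are over uniform $(\alpha,t)\in[p]^{k+1}$.

A tuple $x_1,\dots,x_j$ lies in $H$ with probability $p^{-b}$, where $b$ is the rank of the vectors $(x_l,1)$ over $\mathbb F_p$. An affine subspace of dimension less than $j$ contains at most $M^j$ grid points. So when a tuple is extended by one point, at most $M^j=n^3$ choices leave the rank unchanged, and every other choice contributes a factor $1/p$. Since $|A_i'|/p\ge n^3/2$,

$$\mathbb E|A'_i\cap H|^j\le(|A'_i|/p+n^3)^j\le(3|A'_i|/p)^j.$$

Thus $\mathbb EZ_i^j\le3^j$.

Each triple $(\alpha,t,x^*)$ with $x^*\in H$ occurs in the instance with probability $p^{-k}M^{-k}$. By the union bound and Hölder's inequality,

$$\frac12\le\mathbb E\sum_{i\in I}\frac{|A'_i|}{M^k}Z_i\le\frac{kM}{n}\,\mathbb E\sum_{i\in I}\omega_iZ_i\le\frac{3kM}{n}\,T^{1-1/j}S^{1/j}.$$

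Comparing exponents of $n$ proves the theorem. □

For large $\kappa$, data-independent hashing therefore needs space $n^{\Omega(\kappa)}$ to reach query time $\sqrt n$.

## 4. Proposed Methods

### 4.1. Integer Asymmetric Transformation

In place of the spherical transformation of Lei et al. (2019), we use the standard quadratic lifting, which is exact and keeps the data integral. With $\otimes$ denoting the element-wise product, let

$$P(o)=[o;\ o\otimes o],\qquad Q(q,w)=[-2w\otimes q;\ w].$$

Then $d_w(o,q)=\langle P(o),Q(q,w)\rangle+\sum_iw_iq_i^2$. Problem (1) becomes the minimization of a linear function $f$ over $X=P(D)\subset\mathbb Z^{2d}$.

Counting the possible values of each coordinate gives $|jX|\le(j^2U^3)^d$. Under Inequality (2) we have $d\le\kappa\log n$, and so

$$|jX|\le n^{\kappa(3+2\log j)}. \tag{3}$$

The exponent grows only logarithmically in $j$, whereas there may be $n^j$ tuples of length $j$.

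### 4.2. SC-Index

SC-Index repeats three steps. It partitions the data into regular pieces, filters each piece with random sums, and places the survivors in a precomputed container. We describe the steps for integers $K\ge m\ge1$ and a real $r\ge2$, to be chosen later.

**Regular pieces.** Given $Y$ and $f$, let $u$ be the $\lceil|Y|/r\rceil$-th smallest slack in $Y$.

**Definition 1** (Regular set)**.** *A set $Y$ is regular if, for every linear $f$, at least $|mY|/(2r^{6m})$ elements of $mY$ have slack at most $4mu$.*

We obtain regular sets by a density increment, in the spirit of the data-dependent decompositions of Andoni & Razenshteyn (2015) and Gajulapalli et al. (2026). The potential $\varphi$ will let us account for the pieces over all levels of the recursion together.

**Lemma 2.** *Suppose $|KX|\le r^K$. Every nonempty $Z\subseteq X$ can be partitioned, in time $n^{O(K)}\mathrm{poly}(d,\log U)$, into regular sets $Y_1,Y_2,\dots$ with*

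$$\sum_i\varphi(Y_i)\le(1+\ln n)\,\varphi(Z). \tag{4}$$

*Proof.* We give a procedure that either certifies that a set $Y\subseteq X$ is regular, or finds a proper subset $Y'$ with $|Y'|/\varphi(Y')>|Y|/\varphi(Y)$.

Call $z\in KY$ *popular* if it is the sum of at least $(|Y|/r^2)^K$ tuples in $Y^K$. Call a probability distribution on $mY$ *spread* if all its probabilities are at most $r^{6m}/|mY|$. Let $\mathcal M$ be the polytope of means of spread distributions. For each popular $z$, test by linear programming whether

$$\frac mKz\in\frac12\mathcal M+\frac m2\,\mathrm{conv}(Y). \tag{5}$$

*Case 1: all tests succeed.* Fix $f$, and let $A$ consist of $\lceil|Y|/r\rceil$ points of smallest slack. There are at least $(|Y|/r)^K$ tuples in $A^K$, and they have at most $r^K$ different sums. So some $z\in KA$ is popular, and $s(z)\le Ku$.

By (5) and the nonnegativity of slack, some spread distribution has mean slack at most $2mu$. By Markov's inequality, at least half of its mass has slack at most $4mu$. That mass occupies at least $|mY|/(2r^{6m})$ elements. Hence $Y$ is regular.

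*Case 2: the test fails for a popular $z$.* Linear programming duality gives a linear $f$ that is strictly smaller at $(m/K)z$ than anywhere on the right side of (5). Use the slack of this $f$, and put $t=2s(z)/K$. The minimum slack on $m\cdot\mathrm{conv}(Y)$ is zero, so every spread distribution has mean slack greater than $mt$.

It follows that fewer than $|mY|/r^{6m}$ elements of $mY$ have slack at most $mt$, since otherwise the uniform distribution on them would be spread. Let $Y'=\{y\in Y:s(y)\le t\}$. Every element of $mY'$ has slack at most $mt$, so

$$\varphi(Y')<\varphi(Y)/r^6.$$

On the other hand, every tuple in $Y^K$ with sum $z$ has at least $K/2$ entries in $Y'$. Therefore

$$(|Y|/r^2)^K\le2^K|Y'|^{K/2}|Y|^{K/2},$$

and $|Y'|\ge|Y|/(4r^4)\ge|Y|/r^6$. Thus $Y'$ is the required subset.

To form the partition, let $Z_i$ be the set of points not yet assigned. Iterate the procedure from $Z_i$ until it certifies a set $Y_i$, which takes at most $n$ rounds. Then

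$$\frac{|Y_i|}{\varphi(Y_i)}\ge\frac{|Z_i|}{\varphi(Z_i)}\ge\frac{|Z_i|}{\varphi(Z)}.$$

Since $\sum_i|Y_i|/|Z_i|\le1+\frac12+\dots+\frac1n$, Inequality (4) follows. All sumsets, counts and linear programs can be written out in the stated time. □

**Sumset filters.** For a *center* $c\in(m+1)Y$, define its list

$$L(c)=\{x\in Y:c-x\in mY\}.$$

These lists act as locality-sensitive filters (Becker et al., 2016), with the sumset of the data determining their shape.

**Lemma 3.** *Let $Y$ be regular with $|Y|>r$, and let $f$ be injective on $Y$ with minimizer $x^*$. There is a power of two $h\le8r^{10m}\varphi(Y)$ with the following property. Sample $h$ centers independently and uniformly from $(m+1)Y$. With probability at least $1/2$, there is a threshold $\tau$ such that the lists of the sampled centers with $f(c)\le\tau$ contain $x^*$ and have total length at most $32|Y|/r$.*

*Proof.* The hypotheses imply $u>0$. Let $N_j$ count the $v\in mY$ with $s(v)\le ju$. Then $N_{-1}=0$, and $N_{4m}\ge|mY|/(2r^{6m})$ by regularity.

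Choose the largest $j\in\{0,\dots,4m\}$ with $N_{j-1}\le N_j/r$. It exists because $j=0$ qualifies. By maximality,

$$N_j\ge r^{-4m}N_{4m}\ge|mY|/(2r^{10m}).$$

Write $G=|(m+1)Y|$, and take the power of two with $2G/N_j\le h<4G/N_j$. Fact 1 gives the stated bound on $h$.

Call a center *low* if $s(c)\le ju$. A point $x\in Y$ lies in the lists of exactly

$$|\{v\in mY:s(v)\le ju-s(x)\}|$$

low centers. This number equals $N_j$ for $x^*$, is at most $N_j$ for every $x$, and is at most $N_{j-1}\le N_j/r$ when $s(x)\ge u$. Fewer than $|Y|/r$ points have slack below $u$. So the lists of all low centers have total length at most $2N_j|Y|/r$.

For the sampled low centers, the expected total length is at most $8|Y|/r$. It exceeds $32|Y|/r$ with probability at most $1/4$. These lists all miss $x^*$ with probability at most $\exp(-hN_j/G)\le e^{-2}$. Finally, $1/4+e^{-2}<1/2$. □

**Containers.** The query can identify the sampled centers below a threshold by evaluating $f$ on the whole sample. However, there may be superpolynomially many such sets of centers. We now cover them by a smaller family of slightly larger sets.

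The selection rule below is the fingerprint idea from hypergraph containers (Balogh et al., 2015; Saxton & Thomason, 2015). Braverman et al. (2021) construct containers for general halfspaces, in a number whose exponent grows with the dimension. Our bound depends on a sumset instead.

**Lemma 4.** *Let $I$ be a finite set whose elements $i$ carry vectors $c_i$, not necessarily distinct. Put $C=\{c_i:i\in I\}$, and let $\ell\ge1$. In $(|I|+1)^{O(K)}$ vector operations, one can compute a set $\Gamma(T)\subseteq I$ for every sequence $T$ of fewer than $K$ elements of $I$, such that*

$$|\Gamma(T)|\le\beta:=K^2\ell\,|KC|^{1/K}.$$

*Moreover, given any nonempty set $\sigma=\{i:f(c_i)\le\tau\}$ with $f$ linear and $|\sigma|\le\ell$, one can find $T$ with $\sigma\subseteq\Gamma(T)$ by at most $K\ell$ membership tests.*

*Proof.* The sum of a tuple of elements of $I$ means the sum of their vectors. For $1\le j\le K$ and $z\in jC$, fix a maximal family of $j$-tuples with sum $z$, no two of which share an element. Let $B_j(z)$ be the set of elements used by this family. By maximality, every $j$-tuple with sum $z$ has an entry in $B_j(z)$.

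Call a $K$-tuple *light* if each nonempty subsequence, of length $j$ and sum $z$, satisfies $|B_j(z)|\le K\ell$.

Every tuple in $\sigma^K$ is light. Indeed, the sum $z$ of $j$ elements of $\sigma$ has $f(z)\le j\tau$, so every $j$-tuple with sum $z$ has an entry in $\sigma$. The disjoint family for $z$ thus has at most $\ell$ members.

There are at most $\beta^K$ light tuples. To specify one, first choose its sum $z\in KC$. Then choose the position and value of an entry lying in $B_K(z)$, in at most $K\cdot K\ell$ ways. The sum of the remaining entries is now known, so the step can be repeated. This gives at most $|KC|(K^2\ell)^K=\beta^K$ possibilities.

Let $W(T)$ count the light tuples that begin with $T$. If $W(T)=0$, let $\Gamma(T)$ be empty. Otherwise let

$$\Gamma(T)=\{i:W(Ti)\ge W(T)/\beta\}.$$

Since $\sum_iW(Ti)=W(T)$, we have $|\Gamma(T)|\le\beta$.

Given $\sigma$, start from the empty sequence. While some $i\in\sigma$ lies outside $\Gamma(T)$, append it to $T$. Each step divides $W(T)$ by more than $\beta$. But $W(T)\ge1$ throughout, because $T$ extends to a tuple in $\sigma^K$. Hence fewer than $K$ elements are appended. □

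Combining the three steps gives the main theorem.

**Theorem 4.** *Fix $\kappa\ge1$ and $0<\varepsilon\le1$. Let $D\subseteq[U]^d$ have at most $n$ objects, with $d\log U\le\kappa\log n$. SC-Index is a weight-oblivious index with preprocessing time and space*

$$n^{O\left((\kappa/\varepsilon)^3\log^3(2\kappa/\varepsilon)\right)}$$

*and query time $O(n^\varepsilon)$. With probability at least $1-1/n$ over its construction, it solves Problem (1) exactly for all $q,w\in\mathbb R^d$ simultaneously.*

*Proof.* We may assume that $n$ is large in terms of $\kappa$ and $\varepsilon$, since otherwise we scan.

*Parameters.* Let $m$ be the least positive integer with $m\ge8(\kappa/\varepsilon)(3+2\log m)$. Then $m=O((\kappa/\varepsilon)\log(2\kappa/\varepsilon))$. Set

$$K=100m^2,\qquad \Lambda=n^{\varepsilon/8},\qquad r=\Lambda^{1/(10m)},\qquad h_0=\lceil8\Lambda^2\rceil,\qquad \ell=33h_0.$$

We have $3+2\log(K(m+1))\le5(3+2\log m)$, so Inequality (3) gives

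$$\varphi(X)\le\Lambda,\qquad |K(m+1)X|^{1/K}\le\sqrt r. \tag{6}$$

In particular $|KX|\le r^K$, so Lemma 2 applies. The sample size in Lemma 3 is at most $h_0$.

*Preprocessing.* We build a tree whose nodes hold nonempty subsets of $X$, with $X$ at the root. At a node $Z$, apply Lemma 2. A piece $Y$ with $|Y|\le rh_0$ is *small* and is simply stored.

For every other piece $Y$, and every power of two $h\le h_0$, draw $J=\lceil\log^3n\rceil$ independent samples of $h$ centers. Process each sample as follows.

1. Let $b=\lceil|Y|/(rh_0)\rceil\le2|Y|/(rh_0)$. Cut each list $L(c)$ into $\lceil|L(c)|/b\rceil$ chunks of at most $b$ points.
2. Let $I$ be the set of chunks, each carrying its center as its vector. Then $|I|\le h_0(1+rh_0)=O(\Lambda^5)$. Apply Lemma 4.
3. For each nonempty $\Gamma(T)$, create a child holding the union of its chunks.

By (6), a child has at most

$$K^2\ell\sqrt r\,b\le66K^2|Y|/\sqrt r\le|Y|/r^{1/3}$$

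points. The depth is therefore at most $t=240m/\varepsilon$. A node has $n^{O(\varepsilon K)}$ children and takes $n^{O(K)}$ time to process. The total cost is $n^{O(\varepsilon Kt)}=n^{O(m^3)}$.

*Query.* Break ties between values of $f$ by the lexicographic order of the vectors. On the finite set $(m+1)X$, this agrees with a small linear perturbation of $f$. We may thus assume that $f$ is injective on $(m+1)X$, and hence on $X$.

At a visited node, scan all small pieces. For every sample of every other piece, evaluate $f$ on its centers. Let $\sigma$ be the largest set of the form $\{i\in I:f(c_i)\le\tau\}$ with at most $\ell$ members. If $\sigma$ is nonempty, find $T$ by Lemma 4 and visit that one child. Return the best point scanned.

*Query time.* Let $\Phi_i$ be the sum of $\varphi(Z)$ over the nodes visited at depth $i$. Then $\Phi_0\le\Lambda$. Each piece $Y$ leads to $O(\log^4n)$ visited children, all subsets of $Y$. By (4),

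$$\Phi_{i+1}\le O(\log^5n)\,\Phi_i.$$

Since $\varphi\ge1$, at most $\Lambda(\log n)^{O(t)}$ pieces are visited. Each costs $\Lambda^5(\log n)^{O(1)}$ operations. As $t$ is a constant, the total is $n^{3\varepsilon/4}(\log n)^{O(t)}=O(n^\varepsilon)$.

*Correctness.* Fix $f$, with minimizer $x^*$ on $X$. Suppose a visited node contains $x^*$, in the piece $Y$. If $Y$ is small, then $x^*$ is scanned.

Otherwise, with probability at least $1-2^{-J}$, one sample of $Y$ satisfies the conclusion of Lemma 3. The lists in that conclusion occupy at most

$$h_0+\frac{32|Y|}{rb}\le\ell$$

chunks. These chunks all belong to $\sigma$, so the visited child contains $x^*$. Each node uses fresh randomness, so this query fails with probability at most $(t+1)2^{-J}$.

The execution depends only on the order that $f$ induces on $(m+1)X$. These orders correspond to cells in an arrangement of at most $|(m+1)X|^2$ hyperplanes in $\mathbb R^{2d}$. There are $2^{O(\log^2n)}$ such cells. Since $J\ge\log^3n$, a union bound completes the proof. □

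### 4.3. FW-Index

FW-Index adds a constant to $f$ to make it positive on $X$, then lowers the constant until the optimum is apparent. Throughout, it holds a stored function that approximates the shifted $f$ multiplicatively at every object.

The walk is related to the Macbeath-region hierarchies for approximate polytope membership in fixed dimension (Arya et al., 2017; Abdelkader & Mount, 2018). The counting uses flags, which also govern volume growth in Hilbert geometry (Vernicos & Walsh, 2021).

Apply Fact 2 with $E=2d$ and $M=2dU^2+1$. We may then assume that $f$ is integral and varies by at most $2^{\lambda}$ on $X$, for an integer $\lambda=O(d^3+d^2\log(dU))$ independent of the query.

Let $\Pi=\mathrm{conv}(X)$ have dimension $k\le2d$, and assume $k\ge1$. Projecting injectively onto $k$ suitable coordinates, we regard $\Pi$ as a full-dimensional lattice polytope in $[0,U^2]^k$. Let $\mathcal G$ be the set of affine functions with values in $[1/4,2^{\lambda+5}]$ on $X$. Inequalities between functions below are pointwise on $X$.

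**Lemma 5.** *In time $(dU)^{O(d)}$ one can construct a set $\mathcal N$ of affine functions, positive on $X$, such that every $g\in\mathcal G$ has some $h\in\mathcal N$ with $0.98g\le h\le g$.*

*Proof.* For each face $F\ne\Pi$, including the empty face, fix an affine function $g_F$ that is nonnegative on $\Pi$, has maximum $1$ there, and has zero set $F$ in $\Pi$.

Every affine $g\ge0$ is a nonnegative combination of the $g_F$ along a chain of faces. To see this, let $F$ be the zero set of $g$ in $\Pi$. If $F\neq\Pi$, subtract the largest multiple of $g_F$ that preserves nonnegativity. The zero set strictly grows, and we repeat.

For $g\in\mathcal G$, this uses at most $k+1$ coefficients, each at most $2^{\lambda+5}$. Replace those below $1/(400(k+1))$ by zero, and round the others down to powers of $1.01$. The loss is at most $g/100+1/400\le0.02g$. Each rounded coefficient has $O(\lambda)$ possible values. Let $\mathcal N$ consist of all combinations with such coefficients along a complete flag of faces that are positive on $X$.

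It remains to count the flags. Triangulate $\Pi$ with vertices in $X$. Each $k$-simplex has volume at least $1/k!$, so there are at most $k!\,U^{2k}$ of them. The triangulation restricts to a triangulation of each face. Given a flag $F_0\subset\dots\subset F_k=\Pi$, we can therefore choose nested simplices $\Delta_0\subset\dots\subset\Delta_k$ with $\Delta_j\subseteq F_j$ of dimension $j$. They determine the flag, because $F_j=\Pi\cap\mathrm{aff}(\Delta_j)$.

Hence there are at most $(k+1)!\,k!\,U^{2k}$ flags, and $|\mathcal N|\le(dU)^{O(d)}$. The faces and the functions $g_F$ can be enumerated by linear programming, by repeatedly finding the smallest face containing a known face and one more point of $X$. Since $|X|\le U^d$, this takes time $(dU)^{O(d)}$. □

**Theorem 5.** *For every $D\subseteq[U]^d$, FW-Index is a deterministic weight-oblivious index with preprocessing time and space $(dU)^{O(d)}$. It solves Problem (1) exactly for all rational $q,w$, in time polynomial in $d$, $\log U$ and the bit length of the query.*

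*Proof.* *Preprocessing.* Add the constant function $2^{\lambda+4}$ to $\mathcal N$. For each $h\in\mathcal N$, store its minimum $\mu_h$ on $X$ and a point attaining it.

Also store points $b_0,\dots,b_k\in X$ such that the vectors $(1,b_i)/h(b_i)$ form a basis in which every $(1,x)/h(x)$, for $x\in X$, has coefficients in $[-2,2]$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). To find it, start with any basis and exchange a vector whenever a coefficient exceeds $2$ in absolute value. Each exchange more than doubles the absolute determinant, so polynomially many exchanges suffice. For every affine function $a$ and every $x\in X$,

$$\frac{|a(x)|}{h(x)}\le2(k+1)\max_i\frac{|a(b_i)|}{h(b_i)}. \tag{7}$$

Let $\xi=1/(200(k+1))$. For each $t\in(\xi\mathbb Z\cap[0,2])^{k+1}$, let $a_t$ be the affine function with $a_t(b_i)=t_ih(b_i)$. In the table entry $(h,t)$, store a pointer to some $h'\in\mathcal N$ with

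$$0.95a_t\le h'\le1.05a_t,$$

if one exists. Exhaustive search fills all tables in time $(dU)^{O(d)}$.

*Query.* We maintain $h\in\mathcal N$ and a function $g\in\mathcal G$ that differs from $f$ by a constant, with

$$0.9h\le g\le1.1h. \tag{8}$$

Start with $h=2^{\lambda+4}$ and $g=f-f(x_0)+2^{\lambda+4}$, for any $x_0\in X$.

If $\mu_h\le1/2$, return the stored minimizer $x$ of $h$. Then $g(x)\le0.55$. The values of $g$ on $X$ are positive and differ by integers, so $x$ minimizes $f$.

Otherwise put $g'=g-\mu_h/4$. Then $0.65h\le g'\le1.1h$, so $g'>1/4$ and $g'\in\mathcal G$. Round each ratio $g'(b_i)/h(b_i)$ down to a multiple $t_i$ of $\xi$. By (7),

$$|a_t-g'|\le h/100\le g'/65.$$

The function that Lemma 5 provides for $g'$ lies between $0.96a_t$ and $1.02a_t$. So entry $(h,t)$ holds a pointer to some $h'$, and

$$0.9<\frac{65}{66\cdot1.05}\le\frac{g'}{h'}\le\frac{65}{64\cdot0.95}<1.1.$$

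We continue with $(g',h')$, which satisfies (8).

Since $\mu_h\ge\min_X g/1.1$, each step multiplies $\min_X g$ by at most $0.8$. The walk therefore ends after $O(\lambda)$ steps. Each step evaluates $f$ at $k+1$ points and makes one table lookup, using numbers of polynomial bit length. □

### 4.4. Analysis of the Query Exponent

The upper and lower bounds meet at logarithmic bit length.

**Corollary 1** (Zero–one law)**.** *Let $d(n)$ and $U(n)$ be computable in time $n^{o(1)}$, with $d\log U=n^{o(1)}$, and put*

$$\theta(n)=\min\{d,\ d\log U/\log n\}.$$

1. *If $\theta$ is bounded, then for every $\varepsilon>0$, Problem (1) on $[U]^d$ has an index with randomized polynomial preprocessing and query time $O(n^\varepsilon)$.*
2. *If $\theta\to\infty$ and SETH holds, then no index with polynomial preprocessing has query time $O(n^{1-\delta})$ for any $\delta>0$.*

*Proof.* Suppose $\theta\le c$ with $c\ge1$. When $d\log U\le c\log n$, use Theorem 4. Otherwise $d\le c$, and we locate $Q(q,w)$ among the hyperplanes orthogonal to the differences $P(o)-P(o')$. In fixed dimension this takes polynomial preprocessing and $O(\log n)$ operations per query (Meiser, 1993). Part 2 is Theorem 2. □

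On binary data, $d_w(o,0)=\langle w,o\rangle$. Taking $n=2^d$ in Theorem 4, and $U=2$ in Theorem 5, gives a consequence for combinatorial optimization.

**Corollary 2.** *For fixed $\varepsilon>0$, any nonempty $X\subseteq\{0,1\}^d$ can be preprocessed in randomized time $2^{O(d)}$ so that, with high probability, every real linear objective is minimized over $X$ in $O(2^{\varepsilon d})$ operations. After deterministic preprocessing in time $2^{O(d\log d)}$, every rational linear objective is minimized in polynomial time.*

## 5. Evaluation

We compare proved bounds and report no experiments. Table 1 assumes Inequality (2) with fixed $\kappa$ and omits polylogarithmic factors.

*Table 1. Indexes for Problem (1) and its special cases.*

| Method | Queries | Answer | Space | Query time |
|---|---|---|---|---|
| Lookup table | fixed $w$, grid $q$ | exact | $n^{\kappa}$ | $1$ |
| Lei et al. (2019) | real $w$, bounded $q$ | additive gap | $n^{1+\rho}$ | $n^\rho$, with $\rho\to1$ as the gap closes |
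| Chan (2019), binary data | binary $w,q$ | detects distance 0 | $n^{1+\delta}$ | $n^{1-1/\tilde O(\kappa)}$ |
| Partition trees | real $w,q$ | exact | $n$ | $n^{1-1/O(d)}$ |
| Point location | real $w,q$ | exact | $n^{O(d)}$ | $1$ |
| SC-Index | real $w,q$ | exact | $n^{\tilde O((\kappa/\varepsilon)^3)}$ | $n^\varepsilon$ |
| FW-Index | rational $w,q$ | exact | $n^{O(\kappa(1+\log d/\log U))}$ | polynomial in query length |

For binary data with $d=\Theta(\log n)$, the partition tree bound gives no polynomial saving, and the point location bound is $n^{O(\log n)}$ space. SC-Index makes the space polynomial at any fixed positive query exponent. FW-Index uses space $n^{O(\log\log n)}$ and answers queries of polylogarithmic length in polylogarithmic time.

When $U\ge d^{\Omega(1)}$, FW-Index has size $U^{O(d)}$. One index for all rational weights is then only polynomially larger than the lookup table for a single weight vector.

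Both indexes need quantized data, and their space bounds are far from practical. The schemes of Lei et al. (2019) use subquadratic space and apply in any dimension when an additive gap is acceptable. Theorem 3 concerns data-independent lists, so it does not prove that our data-dependent indexes have optimal size.

## 6. Conclusion

We showed that, for objects of $O(\log n)$ bits, one polynomial-size index answers exact nearest neighbor queries in time $O(n^\varepsilon)$ under all real weight vectors. Under SETH, no polynomial saving over linear scan is possible with polynomial preprocessing once the dimension and the ratio of bit length to $\log n$ both tend to infinity.

Two questions remain open. One is whether the space exponent of SC-Index can be made nearly linear in $\kappa$. The other is whether polynomial space allows polylogarithmic query time on binary data in dimension $\Theta(\log n)$.
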